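# Locally Private Estimation with Public Features under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under semi-feature local differential privacy (LDP), each user protects the label and a chosen set of features, called a mask. The regression rates of Ma, Jia and Yang assume a feature density bounded above and below, and are governed by how many features are protected. We remove the density assumption and determine the mini-max rate for all masks, every Hölder smoothness $\alpha$ and every intrinsic dimension $m$. The lower bound holds for interactive protocols. A non-interactive estimator matches it up to constants, except at finitely many $\alpha$, where it loses at most a squared logarithm.

The rate depends on *which* features are protected. If every mask in use is non-empty and has a constant share of the $n$ users, the rate is $(n\varepsilon^2)^{-\min\{1/2,\,2\alpha/(2\alpha+m+s_{\rm eff})\}}$. Here $s_{\rm eff}$ is the value of a covering problem on the masks: a linear program for supports of box dimension $m$, and its integer version for manifolds. Masks of the same size can therefore give the rate of full LDP or the rate of label LDP.

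## 1 Introduction

Local differential privacy lets a curator learn from users who do not trust it (Duchi et al., 2018). In non-parametric regression, its price is a doubled dimension. With $n$ users, budget $\varepsilon$ and an $\alpha$-smooth regression function on $[0,1]^d$, the usual excess risk is $(n\varepsilon^2)^{-2\alpha/(2\alpha+2d)}$.

Ma, Jia and Yang (2025) showed that public features lower this price. If all users protect the same $s$ features, the exponent becomes $2\alpha/(2\alpha+d+s)$. For personalized masks they leave a gap between two bounds, both of which depend only on the sizes of the masks. They assume $\alpha\le1$ and a density bounded above and below, and remark that the density assumption can be dropped.

Features are often discrete, skewed or strongly dependent. Without privacy this causes no difficulty, and one simply replaces $d$ by the intrinsic dimension of the design. We ask how much public features are worth for such designs, and find that no such substitution gives the answer. We contribute the following.

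- We prove a mini-max lower bound for all masks, all $\alpha>0$ and all intrinsic dimensions. It holds for interactive protocols, even when the design is known.
- We match it with a non-interactive estimator, `TreeOfMoments`, which knows neither the design nor its support.
- We show that personalization can improve the exponent. Public features do not improve the worst-case rate once all users hide the same $m$ features, whereas diverse masks can remove the whole cost of hiding features. Manifolds can be polynomially easier than other sets of the same dimension.
- We delimit the remark on the density assumption. It is correct for $\alpha\le1$, up to logarithms when $d=\alpha=1$. It does not extend to smooth functions, because one private feature per user already rules out rates faster than $(n\varepsilon^2)^{-1/2}$.

## 2 Related Work

**Public Features and Public Data.** The closest work is Ma et al. (2025). Its journal version (Ma et al., 2026) adds density estimation and classification; our comparisons refer to the conference version. Related models include label LDP (Zhao et al., 2024), block-structured LDP (Acharya et al., 2020) and feature-wise budgets (Amorino and Gloter, 2023; Aliakbarpour et al., 2024). Ma and Yang (2024) combine public and locally private samples. Beimel et al. (2020) exhibit tasks where two trust models together beat each one alone.

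**General Designs.** Non-private rates in terms of intrinsic dimension are known for manifolds (Bickel and Li, 2007) and for box dimension (Nakada and Imaizumi, 2020), with the same exponent. Under full LDP, Berrett et al. (2021) speculated that rates could be arbitrarily slow without a lower bound on the density. Györfi and Kroll (2022) address the removal of that bound when $\alpha\le1$ and all features are private. We are not aware of earlier rates that depend on how the masks overlap.

**Techniques.** Adding noise only on cells compatible with the public features is an idea of Ma et al. (2025). Multi-resolution private releases appear in Butucea et al. (2020), and Liu et al. (2026) determine their logarithmic cost at critical smoothness in distribution estimation. Our information inequality is that of Duchi et al. (2018); see Duchi and Rogers (2019) and Joseph et al. (2019) for full interaction. Lemma A.2 adapts the entropy proofs of Shearer-type inequalities (Chung et al., 1986; Friedgut, 2004). Section 3.3 uses barycentric spanners (Awerbuch and Kleinberg, 2008).

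## 3 Methodology

Section 3.1 fixes the model. Section 3.2 describes the estimator built from users who hide some features. Section 3.3 adds the users who hide only the label.

### 3.1 Preliminaries

**Notations.** Let $[d]=\{1,\dots,d\}$. For $w\subseteq[d]$, write $x^w$ and $Q^w$ for the projections of a point and a set onto the coordinates in $w$. For $v\in\mathbb R^d$, put $v(w)=\sum_{k\in w}v_k$. Let $\mathcal Q_j$ be the partition of $\mathcal X=[0,1]^d$ into dyadic cubes of side $h_j=2^{-j}$. We add a formal level $\mathcal Q_{-1}=\{\mathcal X\}$ with $h_{-1}=2$, and set $1/0=\infty$. Constants in $\lesssim$, $\asymp$ and $O(1)$ depend only on $d$ and the parameters $\alpha,L,m,\kappa$ of Assumption 4.1.

The records $(X_i,Y_i)_{i\le n}$ are i.i.d. from a law $\mathrm P$ on $\mathcal X\times[-1,1]$. The design $\mu$ is the law of $X$, and $f^*(x)=\mathbb E[Y\mid X=x]$. The excess squared risk of $f$ is $\|f-f^*\|_\mu^2=\int(f-f^*)^2d\mu$. We write $\|\cdot\|_A$ and $\langle\cdot,\cdot\rangle_A$ when the integral is restricted to $A$.

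**Semi-feature LDP.** User $i$ has a fixed, known mask $W_i\subseteq[d]$, and the features outside $W_i$ are public. Let $n_w$ be the number of users with mask $w$. Throughout,
$$0<\varepsilon\le1,\qquad N_w=n_w\varepsilon^2,\qquad N=n\varepsilon^2\ge1 .$$

**Definition 3.1.** A protocol is *$\varepsilon$-semi-feature LDP* if, given the public features of all users, its transcript has a density $\prod_i q_i(z\mid X_i,Y_i)$ with respect to a measure that does not depend on the private data, and
$$q_i(z\mid x,y)\le e^\varepsilon q_i(z\mid x',y')$$
whenever $x$ and $x'$ agree outside $W_i$. An estimator is a function of the transcript and the public features.

This includes the sequentially interactive mechanisms of Ma et al. (2025). It also covers users who speak repeatedly under a total budget $\varepsilon$, with $q_i$ collecting the factors of all messages sent by user $i$.

### 3.2 `TreeOfMoments` Estimator

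Let $\ell=\lceil\alpha\rceil-1$. The estimator has the following parameters, whose values are given in Section 4.2:

- a radius $C_0$;
- a possibly empty range of levels $\mathcal J=\{j_0,\dots,J\}$, with $j_0\ge0$;
- for each $j\in\mathcal J$, a budget $\varepsilon_j$ and a non-empty family $\mathcal W_j$ of non-empty masks in use.

**Privacy Mechanism.** For $Q\in\mathcal Q_j$ with lower corner $x_Q$, define the vector of local monomials
$$\Psi_Q(x,y)=\mathbf 1_Q(x)\Big(y^u\big((x-x_Q)/h_j\big)^\beta\Big)_{u\in\{0,1\},\,|\beta|\le2\ell}\in[-1,1]^K ,$$
where $K$ depends only on $d$ and $\ell$. Let $M_Q=\mathbb E\Psi_Q(X,Y)$. Its first coordinate is $\mu(Q)$.

Call $Q$ *compatible* with user $i$ if $X_i^{W_i^c}\in Q^{W_i^c}$. For every $j\in\mathcal J$ and every compatible $Q\in\mathcal Q_j$, a user with a non-empty mask reports
$$Z_{iQ}=\Psi_Q(X_i,Y_i)+\lambda_j\xi_{iQ},\qquad \lambda_j=2K/\varepsilon_j, \tag{1}$$
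where all coordinates of the $\xi_{iQ}$ are independent standard Laplace variables.

**Partition.** Let $n_{wQ}$ count the users with mask $w$ that are compatible with $Q\in\mathcal Q_j$. Summing over these users, put
$$\widehat M_Q^w=\frac1{n_w}\sum_i Z_{iQ},\qquad \sigma_Q^w=\frac{\lambda_j\sqrt{n_{wQ}+1}}{n_w}.$$
For each cube separately, choose the $w\in\mathcal W_j$ that minimizes $\sigma_Q^w$, and call the resulting quantities $\widehat M_Q$ and $\sigma_Q$. The cube is *retained* if the first coordinate of $\widehat M_Q$ exceeds $\sigma_Qh_j^{-\alpha}$. This cube-by-cube choice of a group is how the estimator benefits from diverse masks.

**Least Squares.** For a polynomial $p$, let $|p|_Q$ be the $\ell_1$-norm of its coefficients in the local coordinates of $Q$. Fix $A\in\mathcal Q_{j_0-1}$.

Let $\mathcal P_A$ be the set of polynomials $a$ of degree at most $\ell$ with $|a|_A\le C_0$. When $j_0=0$, set $\mathcal P_A=\{0\}$ instead. Let $\mathcal B_A$ be the set of arrays $b=(b_Q)$, indexed by the retained cubes $Q\subseteq A$, of polynomials of degree at most $\ell$ with $|b_Q|_Q\le C_0h_j^\alpha$ at level $j$. This set is compact, convex and symmetric. We also write $b$ for the function $\sum_Qb_Q\mathbf 1_Q$.

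Put $g_Q=a+\sum_{Q'\supsetneq Q}b_{Q'}$. Telescoping the squared loss over the levels gives
$$D_A(a,b):=\|a+b-f^*\|_A^2-\|a-f^*\|_A^2=\sum_Q\mathbb E\big[\mathbf 1_Q\,b_Q\,(b_Q+2g_Q-2Y)\big]. \tag{2}$$
The term indexed by $Q$ is a known linear function of $M_Q$. Replacing $M_Q$ by $\widehat M_Q$ defines $\widehat D_A(a,b)$. If $j_0=0$, the estimator is
$$\widehat f\in\arg\min_{b\in\mathcal B_{\mathcal X}}\widehat D_{\mathcal X}(0,b).$$

### 3.3 Users without Private Features

When $j_0\ge1$, the users with empty masks supply the coarse part $a$. Each reports $\widetilde Y_i\in\{\pm C_\varepsilon\}$, where
$$\Pr(\widetilde Y_i=\pm C_\varepsilon\mid X_i,Y_i)=\tfrac12(1\pm Y_i/C_\varepsilon),\qquad C_\varepsilon=\frac{e^\varepsilon+1}{e^\varepsilon-1}\le\frac3\varepsilon. \tag{3}$$
Thus $\mathbb E[\widetilde Y_i\mid X_i]=f^*(X_i)$.

Under a general design, $a$ and $b$ can nearly cancel, so we do not fit them separately. We first use the reports (1) to build spaces of bounded dimension. For $t=1,2,\dots$, let $\tau_t=2^t/N_\emptyset$ and
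$$\mathcal C_{A,t}=\Big\{(a,b)\in\mathcal P_A\times\mathcal B_A:\ \widehat D_A(a,b)-\widehat D_A(a,b+b')\le\tau_t\ \text{ for all }b'\in\mathcal B_A\Big\}.$$
The vectors $(1,a)$ with $(a,b)\in\mathcal C_{A,t}$ form a compact subset of $\mathbb R^{K'}$, where $K'=1+\binom{\ell+d}{d}$. Choose pairs $(a_k,b_k)\in\mathcal C_{A,t}$ whose vectors $(1,a_k)$ form a basis of the span of this set with the largest absolute determinant. Let $V_{A,t}$ be the span of the functions $a_k+b_k$, or $\{0\}$ if $\mathcal C_{A,t}$ is empty.

Split the empty-mask users with $X_i\in A$ into two halves. On the first half, fit each $V_{A,t}$ by the Forster–Warmuth estimator and clip the fit to $[-C_\varepsilon,C_\varepsilon]$. On the second half, combine these fits by the progressive mixture rule with prior $2^{-t}$. The guarantees of both procedures are stated in Appendix A.3. The result is $\widehat f$ on $A$. If $A$ holds fewer than two such users, set $\widehat f=0$ there.

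**Proposition 3.2.** *If $\sum_{j\in\mathcal J}\varepsilon_j\le\varepsilon$, the mechanism given by (1) and (3) is non-interactive and $\varepsilon$-semi-feature LDP.*

## 4 Theoretical Results

Section 4.1 gives the lower bound and Section 4.2 the matching upper bound. Section 4.3 evaluates the rate in the main cases.

### 4.1 A Mini-max Lower Bound

**Assumption 4.1.** Fix $\alpha,L>0$ and $\kappa\ge(d+1)3^d$. The function $f^*$ has a version on $\mathcal X$ whose derivatives up to order $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$. The design is any probability measure carried by an unknown set $S$ of one of two types.

- **(Box)** For a real $m\in(0,d]$, the set $S$ meets at most $\kappa2^{jm}$ cubes of $\mathcal Q_j$ for every $j\ge0$.
- **(Man)** For an integer $m\in[d]$, the set $S$ is a union of at most $\kappa$ pieces. For each piece there is $I\subseteq[d]$ with $|I|=m$ such that $\|x-x'\|_\infty\le\kappa\|x^I-x'^I\|_\infty$ on the piece.

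Every compact $m$-dimensional $C^1$ submanifold satisfies (Man) for some $\kappa$. For $m=d$, neither type restricts the design. Fix a type and let $\mathcal F$ be the resulting class of laws.

Under (Box), let $\Lambda=\{v\in[0,1]^d:v([d])=m\}$. Under (Man), let $\Lambda$ be the set of $0/1$ vectors in this polytope. A vector $v\in\Lambda$ describes how the $m$ dimensions are spread over the features. Define
$$\Phi(h)=\max_{v\in\Lambda}\ \min_{w\ne\emptyset}\ \big(N_w\,h^{m+v(w)}\big)^{-1/2},$$
$$\rho(h)=\min\Big\{h^{2\alpha},\ \frac1{N_\emptyset h^m},\ h^\alpha\Phi(h)\Big\},\qquad \mathcal E=\max_{0<h\le1}\rho(h). \tag{4}$$

**Theorem 4.2.** *For all masks $W_1,\dots,W_n$, every $\varepsilon$-semi-feature LDP protocol and every estimator $\widehat f$,*
$$\sup_{\mathrm P\in\mathcal F}\mathbb E\|\widehat f-f^*\|_\mu^2\gtrsim\mathcal E .$$

In (4), the first term is the most that features of width $h$ in $f^*$ can contribute to the risk. The second is the error left by users who hide only the label. The third is the error left by all other users.

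The hard design puts the signal on a product grid, possibly of small total mass. The remaining mass lies on copies of the grid, each shifted in one coordinate. Every non-empty mask conceals one of these shifts, so the informative users are mixed with uninformative users who have the same public features.

### 4.2 Convergence Rate of `TreeOfMoments`

Let $\overline{\mathcal E}=\big(\sum_{j\ge0}\sqrt{\rho(h_j)}\big)^2$. Take $C_0$ large enough in terms of $d,\alpha,L$, and set
$$j_0=\min\{j\ge0:N_\emptyset h_j^m\mathcal E<1\},\qquad J=\max\{j\ge-1:h_j^{2\alpha}>\mathcal E\},$$
$$\varepsilon_j=\varepsilon\sqrt{\rho(h_j)/\overline{\mathcal E}},\qquad \mathcal W_j=\{w\ne\emptyset:N_wh_j^m\ge1\}.$$

**Theorem 4.3.** *With these parameters, `TreeOfMoments` is non-interactive and $\varepsilon$-semi-feature LDP, and*
$$\sup_{\mathrm P\in\mathcal F}\mathbb E\|\widehat f-f^*\|_\mu^2\lesssim\overline{\mathcal E}\lesssim\mathcal E\log^2(e/\mathcal E).$$
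*Moreover, there is a finite set $\mathcal A$, depending only on $d$ and $m$, such that $\overline{\mathcal E}\asymp\mathcal E$ for $\alpha\notin\mathcal A$. For these $\alpha$, the mini-max risk is of order $\mathcal E$, uniformly in $n$, $\varepsilon$ and the masks.*

The exceptional set cannot be removed.

**Proposition 4.4.** *Let $d=1$ and $m=\alpha=1/2$ under (Box), and let every user hide the feature. Then $\mathcal E=N^{-1/2}$, while the mini-max risk is $\gtrsim N^{-1/2}\log N$.*

### 4.3 Effect of the Masks

**Corollary 4.5.** *Let $\mathcal W$ be the family of masks in use. Suppose $\emptyset\notin\mathcal W$ and $n_w\asymp n$ for all $w\in\mathcal W$. Put*
$$s_{\rm eff}=\max_{v\in\Lambda}\min_{w\in\mathcal W}v(w).$$
*If $2\alpha\ne m+s_{\rm eff}$, the mini-max risk is of order*
$$N^{-\min\left\{\frac12,\ \frac{2\alpha}{2\alpha+m+s_{\rm eff}}\right\}}.$$
*At equality, the same holds up to a factor $\log^2(eN)$. If instead all masks are empty, the risk is of order $N^{-2\alpha/(2\alpha+m)}$.*

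A design is hard for one group when it varies in the features which that group hides. To be hard for all groups at once, it must divide its $m$ dimensions among all masks. The value $s_{\rm eff}$ is the most it can give to each.

**Corollary 4.6.** *Let $m=d$, so that the design is arbitrary.*

1. *If $2\alpha<d+|w|$ for every non-empty mask $w$ in use, the mini-max risk is of order $\min_wN_w^{-2\alpha/(2\alpha+d+|w|)}$.*
2. *If no mask is empty, the mini-max risk is $\gtrsim N^{-1/2}$ for every $\alpha$.*
3. *Let $\alpha>d$, and let the masks in use be $\emptyset$ and $[d]$. If $N_{[d]}^{1/2}\le N_\emptyset\le N_{[d]}^{(2\alpha+d)/(2\alpha+2d)}$, the mini-max risk is of order $N_{[d]}^{-d/(2\alpha)}N_\emptyset^{-(1-d/\alpha)}$.*

Part 1 covers every $\alpha\le1$ unless $d=\alpha=1$. Up to constants, its rate solves
$$\varepsilon^2\sum_i\mathcal E^{(2\alpha+d+|W_i|)/(2\alpha)}=1 .$$
This is the personalized lower bound stated in Section 6 of Ma et al. (2025). That bound is therefore attainable, and without any density assumption. Parts 2 and 3 show that the same formula fails for smoother functions.

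## 5 Examples

**Masks of Equal Size.** The table gives $s_{\rm eff}$ when every user hides exactly $s$ features.

| Masks in use | (Box) | (Man) |
|---|---|---|
| One common set | $\min\{m,s\}$ | $\min\{m,s\}$ |
| $d/s$ disjoint blocks | $ms/d$ | $\lfloor ms/d\rfloor$ |
| All sets of size $s$ | $ms/d$ | $\max\{m+s-d,0\}$ |

In the first row, the best $v$ fills the common mask first. In the other two rows, $v(w)$ averages to $ms/d$ over the masks, and the constant vector attains this value. The (Man) entries follow by placing $m$ ones.

Take $d=12$, $m=s=3$ and $\alpha=1$. A common mask gives $N^{-1/4}$, which is also the rate when all twelve features are private. Four disjoint blocks give $N^{-8/23}$ under (Box). Under (Man) they give $N^{-2/5}$, which is the rate when no feature is private.

**When Private Features Are Free.** Under (Man), $s_{\rm eff}=0$ exactly when no set of $m$ features meets every mask. Computing $s_{\rm eff}$ thus contains the hitting set problem and is NP-hard. Under (Box) it is a linear program.

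**Groups of Unequal Size.** In Corollary 4.6(3), take $\alpha=2d$ and $N_\emptyset=N_{[d]}^{5/8}$. Either group alone has mini-max risk $N_{[d]}^{-1/2}$. Together they attain $N_{[d]}^{-9/16}$.

## 6 Limitations

We treat $\varepsilon\le1$ and assume that $\alpha$, $L$ and $m$ are known. The constants grow with $d$, and we make no claim of computational efficiency. For $\alpha\in\mathcal A$, the exact power of the logarithm remains open. Finally, Definition 3.1 limits what the messages reveal. It does not limit what the public features themselves reveal about the private ones, which can be considerable on a low-dimensional support (see Aliakbarpour et al., 2024).

## Appendix A: Proofs

For a point $x$ and a cube $Q$, write $\mu_w(x)=\Pr(X^{w^c}=x^{w^c})$ and $\mu_w(Q)=\Pr(X^{w^c}\in Q^{w^c})$. Both equal $1$ when $w=[d]$.

### A.1 Proof of Proposition 3.2

The list of cubes on which a user reports depends only on the public features. At each level, exactly one of the vectors $\Psi_Q(X_i,Y_i)$ is non-zero, and its $\ell_1$-norm is at most $K$. The level therefore has sensitivity at most $2K$, so its likelihood ratio is at most $e^{\varepsilon_j}$. These ratios multiply over the levels. The likelihood ratio of (3) is at most $(C_\varepsilon+1)/(C_\varepsilon-1)=e^\varepsilon$. No report depends on another report. ∎

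### A.2 Proofs of Theorem 4.2 and Proposition 4.4

**Lemma A.1.** *Let $\mu$ have finite support, let $G$ be a set of its atoms, and let $\delta_x\in(0,1]$ for $x\in G$. For $\omega\in\{\pm1\}^G$, let $\mathrm P_\omega$ have design $\mu$, labels in $\{\pm1\}$, and regression function $\omega_x\delta_x$ on $G$ and $0$ at the other atoms. Suppose that*
$$\delta_x^2\,\mu(x)^2\sum_w\frac{N_w}{\mu_w(x)}\le\frac16\qquad\text{for all }x\in G. \tag{5}$$
*Then every protocol and estimator satisfy $\max_\omega\mathbb E_\omega\|\widehat f-f^*\|_\mu^2\ge\frac14\sum_{x\in G}\mu(x)\delta_x^2$.*

*Proof.* Let $\omega$ and $\omega'$ differ only at $x$. Condition on all public features, whose law is the same under both. The records remain independent, with laws $P_i$ and $P_i'$. For a user with mask $w$, the total variation distance $\Delta_i$ between these laws is $\delta_x\mu(x)/\mu_w(x)$ if $X_i^{w^c}=x^{w^c}$, and $0$ otherwise.

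The likelihood ratio of the transcript is $\prod_iR_i$, where
$$R_i=\frac{\int q_i\,dP_i'}{\int q_i\,dP_i}.$$
The two integrals differ by at most $(e^\varepsilon-1)\Delta_i\min q_i$, the minimum being over the private values. Hence $|R_i-1|$ and $|1-1/R_i|$ are both at most $(e^\varepsilon-1)\Delta_i$. Also $\mathbb E_\omega R_i=1$, because replacing $P_i$ alone by $P_i'$ again gives a probability density for the transcript.

Since $-\log r\le 1/r-1=(r-1)(1-1/r)-(r-1)$, the conditional Kullback–Leibler divergence is at most $(e^\varepsilon-1)^2\sum_i\Delta_i^2\le3\varepsilon^2\sum_i\Delta_i^2$. Averaging over the public features and using (5) bounds the divergence by $1/2$. By Pinsker's inequality, the total variation distance between the observations under $\omega$ and $\omega'$ is at most $1/2$.

For uniform $\omega$, the sign of $\widehat f(x)$ therefore differs from $\omega_x$ with probability at least $1/4$. On that event the atom $x$ contributes at least $\mu(x)\delta_x^2$ to the risk. Summing over $x$ finishes the proof. ∎

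**Proof of Theorem 4.2.** Let $h$ attain the maximum in (4), and let $v$ attain $\Phi(h)$. Put $r_k=\lfloor h^{-v_k}\rfloor\ge h^{-v_k}/2$ and
$$G=\prod_{k=1}^d\Big\{0,\frac h4,\dots,\frac{(r_k-1)h}4\Big\}\subseteq[0,1/4]^d,\qquad p=\frac{\mathcal E}{2h^{2\alpha}}\le\frac12 .$$
Let $G_k$ be $G$ shifted by $1/2$ in coordinate $k$, and take
$$\mu=p\,\mathrm{Unif}(G)+\frac{1-p}d\sum_{k=1}^d\mathrm{Unif}(G_k).$$

*(i) The design is admissible.* In coordinate $k$, a translate of $G$ takes at most $h^{-v_k}$ values, all within an interval of length $h^{1-v_k}$. The number of dyadic intervals of length $h_j$ that contain one of these values is at most
$$\min\{h^{-v_k},\,h^{1-v_k}/h_j+2\}\le3h_j^{-v_k}.$$
Here we use the first bound if $h_j\le h$ and the second otherwise. The support thus meets at most $(d+1)3^d2^{jm}$ cubes, which gives (Box). Under (Man), $v$ is the indicator of a set $I$ of size $m$, and each of the $d+1$ grids is constant outside $I$.

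*(ii) The regression functions are admissible.* Fix a smooth $\varphi$ supported in $(-1,1)^d$ and equal to $1$ on $[-1/2,1/2]^d$. Let
$$f_\omega=c\,h^\alpha\sum_{x\in G}\omega_x\,\varphi\big(8(\cdot-x)/h\big).$$
The bumps have disjoint supports and vanish on every $G_k$. Derivatives of order $k\le\ell+1$ are $O(ch^{\alpha-k})$, so $f_\omega$ satisfies the Hölder condition when $c$ is small. We are in the setting of Lemma A.1 with $\delta_x=ch^\alpha$ and $\mu(x)=p/|G|$.

*(iii) Condition (5) holds.* We have $|G|\ge2^{-d}h^{-m}$. By (4), the term for $w=\emptyset$ is
$$c^2h^{2\alpha}N_\emptyset\,p/|G|\le2^dc^2N_\emptyset h^m\mathcal E\le2^dc^2 .$$
For $w\ne\emptyset$, pick $k_0\in w$. The grid $G_{k_0}$ contains $\prod_{k\in w}r_k$ points that agree with $x$ outside $w$. Hence $\mu_w(x)\ge\prod_{k\in w}r_k/(2d|G|)$, and the term for $w$ is at most
$$\frac{2d\,c^2h^{2\alpha}p^2N_w}{|G|\prod_{k\in w}r_k}\le d\,4^dc^2\,\mathcal E^2h^{-2\alpha}N_wh^{m+v(w)}\le d\,4^dc^2 .$$
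The last step uses $\mathcal E\le h^\alpha\Phi(h)$. There are $2^d$ masks, so (5) holds for small $c$.

Lemma A.1 now gives the lower bound $c^2ph^{2\alpha}/4=c^2\mathcal E/8$. ∎

**Proof of Proposition 4.4.** Here $\Phi(h)=(Nh)^{-1/2}$, so $\mathcal E=N^{-1/2}$.

Put mass $k/\sqrt N$ at $x_k=1/k$ for $1\le k\le N^{1/4}$, and put the remaining mass at $0$. This support meets at most $4\cdot2^{j/2}$ dyadic intervals of level $j$.

Let $\delta_{x_k}=c/k$. Every atom to the left of $x_k$ is at distance at least $1/(2k^2)$ from it. Any choice of signs therefore gives a $1/2$-Hölder function on the support, with constant at most $3c$. It extends to $[0,1]$ with the same constant and the same supremum.

The left side of (5) equals $c^2$. For small $c$, Lemma A.1 gives the lower bound $\frac{c^2}{4\sqrt N}\sum_{k\le N^{1/4}}1/k\gtrsim N^{-1/2}\log N$. ∎

### A.3 Proof of Theorem 4.3

For $j\in\mathcal J$, the first two terms of $\rho(h_j)$ exceed $\mathcal E$. Therefore
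$$h_j^\alpha\Phi(h_j)=\rho(h_j)\le\mathcal E<h_j^{2\alpha}. \tag{6}$$
In particular $\Phi(h_j)<1$. A non-empty mask outside $\mathcal W_j$ has $(N_wh_j^{m+v(w)})^{-1/2}>1$ for every $v$. So $\mathcal W_j$ is non-empty, and restricting the minimum in $\Phi(h_j)$ to $\mathcal W_j$ does not change its value.

For $j\in\mathcal J$ and $Q\in\mathcal Q_j$, define the error
$$e_Q=\begin{cases}\|\widehat M_Q-M_Q\|_1&\text{if $Q$ is retained},\\ h_j^\alpha\mu(Q)&\text{otherwise}.\end{cases}$$
We use four lemmas, which are proved in Section A.4.

**Lemma A.2 (Bounding projections).** *For $j\in\mathcal J$,*
$$\sum_{Q\in\mathcal Q_j:\ Q\cap S\ne\emptyset}\ \min_{w\in\mathcal W_j}\sqrt{\frac{\mu_w(Q)+h_j^m}{N_w}}\lesssim\Phi(h_j).$$

**Lemma A.3 (Bounding moment errors).** *For $j\in\mathcal J$, we have $\mathbb E\sum_{Q\in\mathcal Q_j}e_Q\lesssim(\varepsilon/\varepsilon_j)\,\Phi(h_j)$.*

**Lemma A.4 (Bounding approximation and loss errors).** *For $A\in\mathcal Q_{j_0-1}$ and a large enough constant $C_1$, put*
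$$\eta_A=C_1\Big(\mu(A)\mathcal E+\sum_{j\in\mathcal J}h_j^\alpha\sum_{Q\in\mathcal Q_j,\,Q\subseteq A}e_Q\Big).$$
*There is $(a^*,b^*)\in\mathcal P_A\times\mathcal B_A$ such that*
$$\|a^*+b^*-f^*\|_A^2+2\sup_{\mathcal P_A\times2\mathcal B_A}|\widehat D_A-D_A|\le\eta_A .$$

**Lemma A.5 (Reducing the dimension).** *If $j_0\ge1$ and $\tau_t\ge\eta_A$, then $\inf_{g\in V_{A,t}}\|g-f^*\|_A^2\lesssim\tau_t$.*

We also use two known results. Both concern $k\ge1$ i.i.d. observations with an arbitrary design $\nu$, labels in $[-B,B]$ and regression function $f$.

- **Linear regression** (Forster and Warmuth, 2002). For a linear space $V$ of bounded functions, their estimator satisfies $\mathbb E\|\widehat f-f\|_\nu^2\le\inf_{g\in V}\|g-f\|_\nu^2+2B^2\dim(V)/k$.
- **Aggregation** (see Audibert, 2009). For fixed functions $f_1,f_2,\dots$ with values in $[-B,B]$, the progressive mixture rule with prior $2^{-t}$ satisfies $\mathbb E\|\widehat f-f\|_\nu^2\le\inf_t\{\|f_t-f\|_\nu^2+8B^2t/k\}$.

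**Proof of Theorem 4.3.** The budgets sum to at most $\varepsilon$, so Proposition 3.2 gives privacy.

Changing $h$ by a factor of at most two changes $\rho(h)$ by a bounded factor, so $\mathcal E\lesssim\overline{\mathcal E}$. By Lemma A.3 and (6),
$$\mathbb E\sum_A\eta_A\lesssim\mathcal E+\sum_{j\in\mathcal J}\frac{\varepsilon}{\varepsilon_j}\rho(h_j)=\mathcal E+\sum_{j\in\mathcal J}\sqrt{\rho(h_j)\,\overline{\mathcal E}}\lesssim\overline{\mathcal E}. \tag{7}$$

*(i) The case $j_0=0$.* Since $\widehat f$ minimizes $\widehat D_{\mathcal X}(0,\cdot)$, Lemma A.4 gives $\|\widehat f-f^*\|_\mu^2\le\eta_{\mathcal X}$. Now apply (7).

*(ii) The case $j_0\ge1$.* Condition on the data and reports of all users with non-empty masks. This fixes $\eta_A$ and the spaces $V_{A,t}$.

Take $A$ with $\mu(A)>0$, and let $t\ge1$ be the least index with $\tau_t\ge\eta_A$. Let $k_A$ be the number of empty-mask users in $A$. Given $k_A$, their records are i.i.d. from $\mathrm P(\cdot\mid X\in A)$. The two cited results and Lemma A.5 yield
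$$\mathbb E\big[\|\widehat f-f^*\|_A^2\mid k_A\big]\lesssim\tau_t+\frac{\mu(A)\,t}{\varepsilon^2(k_A+1)}.$$
This also holds for $k_A\le1$, because $\|f^*\|_A^2\le\mu(A)$.

For a binomial variable $k$, one has $\mathbb E[1/(k+1)]\le1/\mathbb Ek$. The last term therefore has mean at most $t/N_\emptyset\le\tau_t$. Moreover, $\tau_t\le2\eta_A+2/N_\emptyset$.

Under either type of support, $O(h_{j_0-1}^{-m})$ cubes $A$ have positive mass. Summing over them and using (7),
$$\mathbb E\|\widehat f-f^*\|_\mu^2\lesssim\overline{\mathcal E}+\frac1{N_\emptyset h_{j_0-1}^m}\le\overline{\mathcal E}+\mathcal E,$$
where the last step is the minimality of $j_0$.

*(iii) Comparing $\overline{\mathcal E}$ with $\mathcal E$.* The bound $\rho(h_j)\le\min\{\mathcal E,h_j^{2\alpha}\}$ gives $\overline{\mathcal E}\lesssim\mathcal E\log^2(e/\mathcal E)$.

For the sharper claim, suppose that each $\rho(h_j)$ is the value at $h_j$ of one of $O(1)$ monomials $ch^\gamma$ with $\gamma\ne0$. For one monomial, the values that are at most $\mathcal E$ form a geometric sequence, so their square roots sum to at most $\sqrt{\mathcal E}/(1-2^{-|\gamma|/2})$. Then $\overline{\mathcal E}\lesssim\mathcal E$, provided the exponents come from a fixed finite set.

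The first two terms of $\rho$ have exponents $2\alpha$ and $-m$. Under (Man), $\Lambda$ is finite, and the third term has the required form with exponents $\alpha-(m+k)/2$, $0\le k\le m$.

Under (Box), let $\mathcal W$ be the family of non-empty masks in use. If there are none, the third term is infinite and can be ignored. Otherwise, for a probability vector $\theta$ on $\mathcal W$, let
$$\psi(\theta)=\max_{v\in\Lambda}\sum_w\theta_wv(w).$$
The minimax theorem, applied to $\log\Phi(h)$, gives
$$\Phi(h)=\min_\theta\ h^{-(m+\psi(\theta))/2}\prod_{w\in\mathcal W}N_w^{-\theta_w/2}.$$
The simplex splits into finitely many polytopes on which $\psi$ is linear. On each of them, the logarithm of the expression being minimized is affine in $\theta$. The minimum is therefore attained in the finite set of their vertices, which depends only on $d$, $m$ and $\mathcal W$.

Let $\mathcal A$ consist of the numbers $(m+\psi(\theta))/2$, over these vertices and all families $\mathcal W$, together with the numbers $(m+k)/2$ above. For $\alpha\notin\mathcal A$, no exponent vanishes. ∎

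### A.4 Proofs of Results in Section A.3

**Proof of Lemma A.2.** Write $h=h_j$. Under (Man) it suffices to treat one piece of $S$, and we number the coordinates so that its set $I$ comes first. A cube meeting the piece is determined by its projection onto $I$ up to $O(1)$ choices. Under either type, the sum thus has $O(h^{-m})$ terms.

Let $F(Q)$ be the summand and $\Sigma$ the sum. Draw a cube $U=U^1\times\dots\times U^d$ with probabilities $F/\Sigma$. With $H$ denoting entropy,
$$\log\Sigma=H(U)+\mathbb E\log F(U).$$

The quantity $\mu_w(Q)+h^m$ depends only on $Q^{w^c}$. Its sum over the distinct projections that occur is $O(1)$. By Jensen's inequality,
$$\mathbb E\log\big(\mu_w(U)+h^m\big)\le-H(U^{w^c})+O(1).$$

Let $u_k=H(U^k\mid U^1,\dots,U^{k-1})\in[0,\log(1/h)]$. The chain rule gives $H(U)=u([d])$. Since conditioning reduces entropy, it also gives $H(U^{w^c})\ge u(w^c)$. Consequently, for all $w\in\mathcal W_j$ simultaneously,
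$$2\log\Sigma\le u([d])+u(w)-\log N_w+O(1). \tag{8}$$

It remains to find $v\in\Lambda$ with $u_k\le v_k\log(1/h)+O(1)$ for every $k$. For $h=1$, any $v$ works, so assume $h<1$.

- Under (Box), $u([d])\le m\log(1/h)+\log\kappa$. The numbers $(u_k-\log\kappa)_+/\log(1/h)$ then lie in $[0,1]$ and sum to at most $m$. Increase them to a point of $\Lambda$.
- Under (Man), $u_k=O(1)$ for $k\notin I$, so the indicator of $I$ works.

Now (8) gives $\Sigma\lesssim\min_{w\in\mathcal W_j}(N_wh^{m+v(w)})^{-1/2}\le\Phi(h)$. ∎

**Proof of Lemma A.3.** For $w\in\mathcal W_j$, we have $1/n_w\le1/N_w\le h_j^m$. Hence
$$\big(\mathbb E\sigma_Q^2\big)^{1/2}\le\min_{w\in\mathcal W_j}\big(\mathbb E(\sigma_Q^w)^2\big)^{1/2}\le\frac{2K\varepsilon}{\varepsilon_j}\min_{w\in\mathcal W_j}\sqrt{\frac{\mu_w(Q)+h_j^m}{N_w}}. \tag{9}$$

*(i) Cubes with $\mu(Q)>0$.* Fix $w\in\mathcal W_j$. The count $k=n_{wQ}$ is binomial with mean $\bar k=n_w\mu_w(Q)$.

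Given $k$, a coordinate of $n_w\widehat M_Q^w$ is a sum of $k$ i.i.d. variables with some mean $\vartheta\in[-1,1]$ and variance at most $3\lambda_j^2$. The same coordinate of $n_wM_Q$ equals $\bar k\vartheta$. Each coordinate of $(\widehat M_Q^w-M_Q)/\sigma_Q^w$ therefore has second moment at most
$$3+\mathbb E\frac{(k-\bar k)^2}{k+1}=3+(\bar k+1)^2\,\mathbb E\frac1{k+1}-(\bar k+1)\le5,$$
where we used $\mathbb E[1/(k+1)]\le\min\{1,1/\bar k\}$.

Whichever group is selected,
$$\|\widehat M_Q-M_Q\|_1\le\sigma_Q\sum_{w\in\mathcal W_j}\|\widehat M_Q^w-M_Q\|_1/\sigma_Q^w .$$
The Cauchy–Schwarz inequality gives $\mathbb E\|\widehat M_Q-M_Q\|_1\lesssim(\mathbb E\sigma_Q^2)^{1/2}$.

If $Q$ is not retained, then $\mu(Q)\le\|\widehat M_Q-M_Q\|_1+\sigma_Qh_j^{-\alpha}$. So $e_Q\le\|\widehat M_Q-M_Q\|_1+\sigma_Q$ whether or not $Q$ is retained. By (9) and Lemma A.2, these cubes contribute $O((\varepsilon/\varepsilon_j)\Phi(h_j))$.

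*(ii) Cubes with $\mu(Q)=0$.* Here $e_Q=0$ unless $Q$ is retained. Condition on the data, which fixes the selected group and its count $k$.

Almost surely, each coordinate $\zeta$ of $\widehat M_Q/\sigma_Q$ is a sum of $k$ standard Laplace variables divided by $\sqrt{k+1}$. Thus
$$\mathbb E\zeta^2\le2,\qquad \mathbb Ee^{\zeta/2}=\Big(1-\frac1{4(k+1)}\Big)^{-k}\le\frac43 .$$
The cube is retained with probability at most $\frac43\exp(-h_j^{-\alpha}/2)$. By the Cauchy–Schwarz inequality, the conditional mean of $e_Q$ is $O(\sigma_Q\exp(-h_j^{-\alpha}/4))$.

Finally, $\sigma_Q\lesssim(\varepsilon/\varepsilon_j)\min_{w\in\mathcal W_j}N_w^{-1/2}\le(\varepsilon/\varepsilon_j)\Phi(h_j)$. There are at most $h_j^{-d}$ such cubes, and $h^{-d}\exp(-h^{-\alpha}/4)$ is bounded on $(0,1]$. ∎

**Proof of Lemma A.4.**

*(i) The loss.* The norm $|\cdot|_Q$ is submultiplicative. It does not increase when a polynomial is re-expanded on a subcube, because each old local coordinate equals $c+c'\cdot(\text{new coordinate})$ with $c,c'\ge0$ and $c+c'\le1$.

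For $(a,b)\in\mathcal P_A\times2\mathcal B_A$, it follows that $|g_Q|_Q\le C_0+2C_0\sum_{j\ge0}h_j^\alpha\lesssim1$. The coefficients of $M_Q$ in (2) are then $O(h_j^\alpha)$ at level $j$. Therefore
$$|\widehat D_A-D_A|\lesssim\sum_{j\in\mathcal J}h_j^\alpha\sum_{Q\in\mathcal Q_j,\ Q\subseteq A\text{ retained}}e_Q .$$

*(ii) The approximation.* Let $T_Q$ be the Taylor polynomial of degree $\ell$ of $f^*$ at $x_Q$, with $T_Q=0$ at level $-1$. Let $Q'$ be the parent of $Q\in\mathcal Q_j$, $j\ge0$. By Taylor's theorem and the equivalence of norms on polynomials, a large enough $C_0$ satisfies
$$|T_Q|_Q\le C_0,\qquad\sup_Q|f^*-T_Q|\le C_0h_j^\alpha,\qquad|T_Q-T_{Q'}|_Q\le C_0h_j^\alpha .$$
The middle bound also holds at level $-1$.

Take $a^*=T_A$. Take $b_Q^*=T_Q-T_{Q'}$ if $Q$ and all its ancestors with levels in $\mathcal J$ are retained, and $b_Q^*=0$ otherwise.

Fix $x\in A$. Suppose the first non-retained cube containing $x$ has level $j\in\mathcal J$. Then $a^*+b^*$ agrees at $x$ with the Taylor polynomial of level $j-1$, so its error is $O(h_j^\alpha)$. If there is no such cube, it agrees with the Taylor polynomial of level $\max\{J,j_0-1\}$. Its error is then $O(\sqrt{\mathcal E})$, since $h_{J+1}^{2\alpha}\le\mathcal E$.

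A non-retained cube has $h_j^{2\alpha}\mu(Q)=h_j^\alpha e_Q$. Integrating the squared error over $A$ proves the claim. ∎

**Proof of Lemma A.5.** Write $g^*=a^*+b^*$ and $g_k=a_k+b_k$. For $b'\in\mathcal B_A$,
$$D_A(a^*,b^*)-D_A(a^*,b^*+b')\le\|g^*-f^*\|_A^2 .$$
Lemma A.4 therefore shows that $(a^*,b^*)\in\mathcal C_{A,t}$.

By Cramer's rule and the maximality of the determinant, $(1,a^*)=\sum_kc_k(1,a_k)$ with $|c_k|\le1$. In particular $\sum_kc_k=1$. Put $R=K'+1$. The coarse parts cancel in
$$r:=g^*-\sum_kc_kg_k=b^*-\sum_kc_kb_k,$$
so $r\in R\,\mathcal B_A$.

Let $g=a+b$ with $(a,b)\in\mathcal C_{A,t}$, and let $b'\in\mathcal B_A$. By Lemma A.4,
$$2\langle f^*-g,b'\rangle_A-\|b'\|_A^2=D_A(a,b)-D_A(a,b+b')\le\tau_t+\eta_A\le2\tau_t .$$
Choosing $b'=\pm r/R$ gives
$$|\langle f^*-g,r\rangle_A|\le R\tau_t+\frac{\|r\|_A^2}{2R}.$$

Now $r=\sum_kc_k(f^*-g_k)-(f^*-g^*)$ is a combination of at most $R$ such residuals, with coefficients in $[-1,1]$. Hence $\|r\|_A^2\le R^2\tau_t+\|r\|_A^2/2$, that is, $\|r\|_A^2\le2R^2\tau_t$. Since $g^*-r\in V_{A,t}$ and $\|g^*-f^*\|_A^2\le\tau_t$, the lemma follows. ∎

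### A.5 Proofs of Corollaries 4.5 and 4.6

**Proof of Corollary 4.5.** Here
$$\rho(h)\asymp\min\{h^{2\alpha},\,h^{\alpha-(m+s_{\rm eff})/2}N^{-1/2}\}.$$
If $2\alpha<m+s_{\rm eff}$, the right side is largest at $h=N^{-1/(2\alpha+m+s_{\rm eff})}$. Otherwise it is largest at $h=1$. Unless $2\alpha=m+s_{\rm eff}$, both exponents are non-zero, so $\overline{\mathcal E}\asymp\mathcal E$ as in step (iii) of the proof of Theorem 4.3. If all masks are empty, the same argument applies to $\rho(h)=\min\{h^{2\alpha},(Nh^m)^{-1}\}$. ∎

**Proof of Corollary 4.6.** For $m=d$, we have $v(w)=|w|$.

In part 1, all terms of $\rho$ except $h^{2\alpha}$ are strictly decreasing in $h$. The term for $w$ is at least $h^{2\alpha}$ exactly when $N_wh^{2\alpha+d+|w|}\le1$. So $\mathcal E=h^{2\alpha}$ for the largest $h\le1$ that satisfies all these constraints.

Part 2 follows from $\rho(1)\ge N^{-1/2}$.

In part 3,
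$$\rho(h)=\min\big\{h^{2\alpha},\ h^{\alpha-d}N_{[d]}^{-1/2},\ h^{-d}N_\emptyset^{-1}\big\}.$$
The second term increases and the third decreases, and they cross at $h^\alpha=N_{[d]}^{1/2}/N_\emptyset$. The assumed range of $N_\emptyset$ says that this $h$ is at most $1$ and that $h^{2\alpha}$ is at least their common value. That value is $N_{[d]}^{-d/(2\alpha)}N_\emptyset^{-(1-d/\alpha)}$.

In parts 1 and 3 no exponent vanishes, so $\overline{\mathcal E}\asymp\mathcal E$, and Theorems 4.2 and 4.3 complete the proof. ∎
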